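\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
\LARGE On Calibrations with Convergent Moments\\ and Applications to Surrogate Models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Plugging a consistent estimator into a surrogate model yields an approximation in probability, whereas closeness of moments calls for uniform integrability. We ask whether this integrability can always be gained by changing the estimator. For centered linear random fields with more than two moments, and for centered ergodic Gaussian fields, it can: every parameter with a continuous consistent estimator has one which converges in all moments. No rate for the decay of dependence is needed, and we determine the exact moment condition. If the innovations merely have finite variance, if the mean is unknown, or if the data form a nonlinear Bernoulli shift, the answer is negative, and we give necessary and sufficient growth conditions. Almost sure convergence cannot be gained in the same way, even for Gaussian data.
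\end{abstract}

\section{Introduction}

Consider a random phenomenon $X$ whose model contains an unknown parameter $\theta$. To simulate it, one estimates $\theta$ from an observed time series or image and runs the model at the estimate, which produces a surrogate $Y_n$. Steland \cite{Steland} showed that the moments of a surrogate are close to those of its target if the two are close in probability and uniformly integrable. His Theorem~3.2 derives these hypotheses from consistency of the estimator and a Lipschitz condition. That argument gives closeness in probability, but not uniform integrability: adding $n$ to an estimator on an event of probability $1/n$ preserves consistency and shifts the mean by one.

Such an estimator is simply a poor choice, which suggests the following question. If a surrogate can be calibrated consistently, can it also be calibrated in such a way that its moments converge? We answer this for the three kinds of processes appearing in \cite{Steland}, namely linear filters, Gaussian processes and Bernoulli shifts. Section~2 gives a positive answer for centered linear and Gaussian fields. Section~3 shows that the moment condition, the centering and the linearity are all needed. Section~4 treats neural networks and kriging.

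\section{Criteria for linear and Gaussian random fields}

\subsection{Consistency and uniform integrability}

Let $\{Z(t):t\in\Z^q\}$ be a real stationary random field, observed on $B_n=\{1,\dots,n\}^q$. Its law $P$ belongs to a class $\calP$, which carries the topology of weak convergence of the finite-dimensional distributions. We write $\gamma$ for the covariance function. A {\em parameter} is a map $\theta:\calP\to\R^p$, and an {\em estimator} is a sequence of Borel maps $T_n:\R^{B_n}\to\R^p$, evaluated at the data. It is {\em consistent} if $T_n\to\theta(P)$ in probability, and {\em $L^r$-consistent} if
\[
 E_P|T_n-\theta(P)|^r\to0,
\]
in both cases for every $P\in\calP$. A consistent estimator is $L^r$-consistent as soon as $\{|T_n|^r\}$ is uniformly integrable under every $P$.

For independent data our question is settled by the classical median device, see \cite{NY}. The median of estimates from many disjoint blocks has an exponentially small error probability, so truncating it at a slowly growing level makes all moments converge. This uses a known rate, whereas ergodic averages may converge arbitrarily slowly \cite{Krengel}. For dependent data, the results on convergence of moments known to us concern particular estimators in regular parametric models, e.g.\ \cite{ChanIng,NN,Yoshida}. Topological criteria for the existence of consistent procedures go back to \cite{LS,DP} and were developed for ergodic processes in \cite{Nobel,Ryabko}. We borrow the empirical distributional distance from this literature, whose criteria concern error probabilities rather than moments.

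\subsection{Convergence of moments for calibrations}

Fix $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(x)/x^2$ is non-decreasing for $x>0$. Let $\calL_\Phi$ be the class of laws of all fields
\begin{equation}\label{Model}
 Z(t)=\sum_{j\in\Z^q}a_j\epsilon_{t-j}+G(t),\qquad \sum_j a_j^2<\infty .
\end{equation}
Here the $\epsilon_j$ are i.i.d.\ with mean zero, variance one and $E\Phi(|\epsilon_0|)<\infty$. The field $G$ is independent of them, centered, stationary and Gaussian, and its spectral measure has no atoms, which is equivalent to ergodicity. The filter, the innovation law and the law of $G$ are all unknown, and either summand may vanish. Our assumption is
\begin{equation}\label{CondU}
 \Phi(x)/x^2\to\infty,\qquad x\to\infty.
\end{equation}
For instance, $\Phi(x)=x^2\log(1+x)$ covers all innovations with a moment of some order greater than two.

\begin{theorem}\label{ThA}
Assume \eqref{CondU}, and let $\theta$ be a parameter on an arbitrary class $\calP\subset\calL_\Phi$. Then the following assertions are equivalent.
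\begin{itemize}
\item[(i)] $\theta$ has a consistent estimator such that each $T_n$ is continuous $P$-almost everywhere, for every $P\in\calP$.
\item[(ii)] $\theta$ is the pointwise limit of a sequence of continuous functions on $\calP$.
\item[(iii)] For every non-decreasing $\psi:[0,\infty)\to[0,\infty)$ there is a consistent estimator $\widehat\theta_n$, continuous in the data, with
\[
 \sup_{n\ge1}E_P\,\psi(|\widehat\theta_n|)<\infty\qquad\text{for every }P\in\calP.
\]
\end{itemize}
If $\calP$ consists of Gaussian laws with non-singular covariance matrices, the continuity requirement in (i) can be omitted.
\end{theorem}

With $\psi=\exp$ we obtain a single estimator which is $L^r$-consistent for all $r<\infty$. The theorem is an existence result. It provides no rate, and the bound in (iii) depends on $P$.

As an example, let $\theta=h(\gamma(t_1),\dots,\gamma(t_l))$, where $h$ is continuous on an open set $O$ containing all possible arguments. Each covariance is a limit of expectations of truncated products, and these are continuous in $P$. Inserting them into continuous functions which agree with $h$ on compact sets whose interiors increase to $O$ verifies (ii). Thus $h$ may blow up arbitrarily fast at the boundary of $O$ and at infinity. By contrast, the plug-in estimator of $\exp(1/\gamma(0))$ has infinite mean for every $n$, even for Gaussian white noise.

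\subsection{Proof}

The idea is that the data reveal how far the ergodic theorem has progressed. In model \eqref{Model}, averages can be unreliable only if the spectral measure nearly has an atom. Such a near-atom produces an approximately normal Fourier coefficient of non-negligible variance, which is unlikely to be small. We therefore allow the estimator to be large only when the maximum of the normalized periodogram is small.

\begin{proof}[Proof of Theorem~\ref{ThA}]
Let $\calK_k$ consist of the laws having a representation \eqref{Model} with $\gamma(0)\le k$ and $E\Phi(|\epsilon_0|)\le k$. These classes increase to $\calL_\Phi$. By \eqref{CondU}, the squared innovations admitted in $\calK_k$ are uniformly integrable. Put
\[
 d_n(\omega)=n^{-q}\sum_{t\in B_n}Z(t)e^{-\ii t\cdot\omega},\qquad
 \Delta_n=\frac1n+\max_\omega|d_n(\omega)|.
\]
If $F$ denotes the spectral measure and $K_n(\omega)=|n^{-q}\sum_{t\in B_n}e^{\ii t\cdot\omega}|^2$, then
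\begin{equation}\label{Wiener}
 W_n:=n^{-2q}\sum_{s,t\in B_n}\gamma(s-t)^2=\int E|d_n(\omega)|^2F(d\omega)
 =\iint K_n(\omega-\omega')F(d\omega)F(d\omega').
\end{equation}
Since $F$ has no atoms, $W_n=W_n(P)\to0$ for each fixed $P\in\calL_\Phi$. A function $f$ of the field is called local if it depends on finitely many sites. We write $\bar f_n=n^{-q}\sum_{t\in B_n}f(Z(t+\cdot))$.

\medskip\noindent
{\em Step 1. If $P_l\in\calK_k$, $n_l\to\infty$ and $W_{n_l}(P_l)\to0$, then $E_{P_l}|\bar f_{n_l}-E_{P_l}f|\to0$ for every bounded continuous local $f$.}

First let $f=e^{\ii U_0}$, where
\[
 U_t=\sum_u c_uZ(t+u)=\sum_j b_{t-j}\epsilon_j+G'(t)
\]
for a finitely supported real $c$. Here $G'$ is the Gaussian part and $\|b\|_2\le\sqrt k\|c\|_1$. Constants $C$ depend only on $k$ and $c$. Define
\[
 \varpi(x)=|x|+\sup E[\epsilon_0^2\min(1,|x\epsilon_0|)],
\]
the supremum being over the innovation laws admitted in $\calK_k$. Then $\varpi(x)\le|x|+1$, and $\varpi(x)\downarrow0$ as $|x|\downarrow0$. The characteristic function $\varphi$ of $\epsilon_0$ satisfies
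\[
 \varphi(x-y)-\varphi(x)\varphi(-y)
 =E[(e^{\ii x\epsilon_0}-1)(e^{-\ii y\epsilon_0}-1)]-(\varphi(x)-1)(\varphi(-y)-1).
\]
Because $|e^{\ii z}-1|\le|z|$ and $|e^{\ii z}-1-\ii z|\le2|z|\min(1,|z|)$, the expectation differs from $xy$ by at most $2|xy|(\varpi(x)+\varpi(y))$. Using also $|\varphi(x)-1|\le x^2/2$, we get
\[
 |e^{-xy}\varphi(x-y)-\varphi(x)\varphi(-y)|\le C|xy|(\varpi(x)+\varpi(y)),
 \qquad |x|,|y|\le\sqrt k\|c\|_1 .
\]
Put $x=b_{s-j}$, $y=b_{t-j}$ and compare the products over $j$ by telescoping. All partial products are bounded by $\exp(\|b\|_2^2)$, and for the Gaussian part the corresponding factors agree exactly. With $\Gamma_{st}=\operatorname{Cov}(U_s,U_t)$ this yields
\[
 |e^{-\Gamma_{st}}Ee^{\ii(U_s-U_t)}-Ee^{\ii U_s}Ee^{-\ii U_t}|
 \le C\sum_j|b_{s-j}b_{t-j}|\,(\varpi(b_{s-j})+\varpi(b_{t-j})).
\]
Now $|e^{-\Gamma_{st}}-1|\le C|\Gamma_{st}|$. Hence, with $\bar b_j=n^{-q}\sum_{t\in B_n}|b_{t-j}|$,
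\[
 E|\bar f_n-Ef|^2\le Cn^{-2q}\sum_{s,t\in B_n}|\Gamma_{st}|
 +C\max_{s\in B_n}\sum_j|b_{s-j}|\varpi(b_{s-j})\bar b_j .
\]
The spectral measure of $U$ is at most $\|c\|_1^2F$. By the Cauchy--Schwarz inequality and \eqref{Wiener}, the first term is therefore at most $CW_n^{1/2}$. Further, $\|\bar b\|_2\le\|b\|_2$ and $\|\bar b\|_\infty\le n^{-q/2}\|b\|_2$. So in the second term the indices with $|b_{s-j}|\le n^{-q/4}$ contribute at most $C\varpi(n^{-q/4})$, and the others at most $Cn^{q/4}\|\bar b\|_\infty\le Cn^{-q/4}$. Altogether,
\[
 E|\bar f_n-Ef|^2\le C\big(W_n^{1/2}+\varpi(n^{-q/4})\big).
\]
This proves the claim for trigonometric polynomials. A general $f$ can be approximated uniformly on any cube by a trigonometric polynomial $g$ with $\|g\|_\infty\le\|f\|_\infty+1$. By Chebyshev's inequality this makes $\sup_{\calK_k}E|f-g|$ arbitrarily small, and the claim follows.

\medskip\noindent
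{\em Step 2. $\Delta_n\to0$ in probability under every $P\in\calL_\Phi$.}

We use the van der Corput argument familiar from the uniform Wiener--Wintner theorem. By Step~1 and density, $\bar f_n\to Ef$ in $L^1$ for all integrable $f$. For fixed $m$, the coefficient $d_n(\omega)$ differs from
\[
 n^{-q}\sum_{t\in B_n}m^{-q}\sum_{u\in B_m}Z(t+u)e^{-\ii(t+u)\cdot\omega}
\]
by boundary terms whose maximum modulus over $\omega$ has expectation $O(1/n)$. By the Cauchy--Schwarz inequality, the squared modulus of the displayed sum is at most
\[
 m^{-2q}\sum_{u,v\in B_m}\Big|n^{-q}\sum_{t\in B_n}Z(t+u)Z(t+v)\Big|
 \stackrel{P}{\to}m^{-2q}\sum_{u,v\in B_m}|\gamma(u-v)|\le W_m^{1/2}.
\]
This bound does not involve $\omega$, and $W_m\to0$.

\medskip\noindent
{\em Step 3. A small value of $\Delta_n$ certifies the empirical law.}

Choose continuous local functions $f_1,f_2,\dots$ with values in $[0,1]$ which determine weak convergence. Identify $P$ with the point $(E_Pf_i)_i$ of $[0,1]^\N$, equipped with the metric $D(x,y)=\sum_i2^{-i}|x_i-y_i|$. Let $\widehat P_n$ be the vector of the averages of the $f_i$ over $B_n$, computed after replacing unobserved values by zero. The replacement changes each fixed coordinate by $O(1/n)$, and $\widehat P_n$ is continuous in the data. We claim that for all $k$ and $\eta>0$ there is $\beta>0$ with
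\begin{equation}\label{Cert}
 P\big(\Delta_n\le\beta,\ D(\widehat P_n,P)>\eta\big)\le\eta
 \qquad\text{for all }n\ge1,\ P\in\calK_k .
\end{equation}
Otherwise \eqref{Cert} fails along some $\beta_l\to0$, $P_l\in\calK_k$ and $n_l$, where necessarily $n_l\ge1/\beta_l$. By Step~1 no subsequence of $W_{n_l}(P_l)$ tends to zero, so eventually $W_{n_l}(P_l)\ge\delta>0$. By \eqref{Wiener} there is $\omega_l$ with $E_{P_l}|d_{n_l}(\omega_l)|^2\ge\delta/k$. Thus the real or the imaginary part of $d_{n_l}(\omega_l)$, say $V_l$, has variance at least $\delta/(2k)$.

Up to an independent centered normal summand, $V_l$ has the form $\sum_jg_j\epsilon_j$ with $\sum_jg_j^2\le k$ and $\max_j|g_j|\le\sqrt k\,n_l^{-q/2}$. Uniform integrability of the squared innovations gives Lindeberg's condition. So the standardized $V_l$ is asymptotically $N(0,1)$, and
\[
 P_l(\Delta_{n_l}\le\beta_l)\le P_l(|V_l|\le\beta_l)\to0,
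\]
a contradiction.

\medskip\noindent
{\em Step 4. (ii) implies (iii).}

Treating the coordinates separately, with $\psi(p\,\cdot)$ in place of $\psi$, we may assume $p=1$. We need the classical fact that there are functions $H_m$, $m\ge0$, on $[0,1]^\N$ with
\begin{equation}\label{Lip}
 |H_m|\le m,\qquad |H_m(x)-H_m(y)|\le mD(x,y),\qquad H_m\to\theta\ \text{ on }\calP.
\end{equation}
To see this, let $\theta_i\to\theta$ be continuous, $u_j=\inf_{i\ge j}\arctan\theta_i$ and $v_j=\sup_{i\ge j}\arctan\theta_i$. By semicontinuity, the Lipschitz functions
\[
 u_{j,m}(x)=\sup_{P\in\calP}\{u_j(P)-mD(x,P)\},\qquad
 v_{j,m}(x)=\inf_{P\in\calP}\{v_j(P)+mD(x,P)\}
\]
satisfy $u_{j,m}\downarrow u_j$ and $v_{j,m}\uparrow v_j$ on $\calP$. For $m\ge J$, the function $\max_{j\le m}\min(u_{j,m},v_{j,m})$ lies between $\min(u_{J,m},v_{J,m})$ and $\max(u_{J,m},v_J)$ on $\calP$. Hence it converges there to $\arctan\theta$. Truncate it at $\pm(\pi/2-1/m)$ and apply $\tan$. Starting the resulting sequence with zeros and repeating its terms often enough gives \eqref{Lip}.

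Let $\eta_m=2^{-m}/(1+\psi(m))$. Choose $\beta_1>\beta_2>\dots\to0$ such that $\beta_m$ satisfies \eqref{Cert} for $k=m$ and $\eta=\eta_m$, and put $\beta_0=\infty$. Take a continuous partition of unity $\{\chi_m:m\ge0\}$ on $(0,\infty)$ with $\chi_m=0$ outside $(\beta_{m+2},\beta_m)$, and define
\[
 \widehat\theta_n=\sum_{m\ge0}\chi_m(\Delta_n)H_m(\widehat P_n).
\]
This is continuous in the data. Call $m$ active if $\chi_m(\Delta_n)>0$.

Fix $P\in\calP\cap\calK_k$. For $m\ge k$, the event $A_{m,n}=\{\Delta_n\le\beta_m,\ D(\widehat P_n,P)>\eta_m\}$ has probability at most $\eta_m$. If such an $m$ is active and $A_{m,n}$ does not occur, then $|H_m(\widehat P_n)-H_m(P)|\le m2^{-m}$. With $M=k+1+\sup_m|H_m(P)|<\infty$ we conclude that
\[
 \psi(|\widehat\theta_n|)\le\max_{m\text{ active}}\psi(|H_m(\widehat P_n)|)
 \le\psi(M)+\sum_{m\ge k}\psi(m)\eins(A_{m,n}).
\]
Thus $E_P\psi(|\widehat\theta_n|)\le\psi(M)+1$ for all $n$.

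Next let $J\ge k$. By Step~2, with probability at least $1-2^{1-J}-o(1)$ all active indices are at least $J$ and no $A_{m,n}$ with $m\ge J$ occurs. On this event
\[
 |\widehat\theta_n-\theta(P)|\le\sup_{m\ge J}\big(m2^{-m}+|H_m(P)-\theta(P)|\big).
\]
Letting $J\to\infty$ proves consistency.

\medskip\noindent
{\em Step 5. The remaining implications.}

Clearly (iii) implies (i). Under (i), the functions $P\mapsto\tan(E_P\arctan T_n)$, formed coordinatewise, converge to $\theta$, and they are continuous by the continuous mapping theorem. For non-singular normal laws, weak convergence implies convergence in total variation. In that case these functions are continuous for every Borel map $T_n$.
\end{proof}

\section{Criteria for larger classes of processes}

We now remove, one at a time, the moment condition, the centering and the linearity. Throughout this section $q=1$.

\subsection{Preliminaries}

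A {\em causal linear process} is $Z(t)=(a*\epsilon)_t=\sum_{j\ge0}a_j\epsilon_{t-j}$, with $a\in\ell^2$ and i.i.d.\ centered innovations of finite variance. It is Gaussian if the innovations are normal. A {\em causal Bernoulli shift} is $Z(t)=\Psi(\xi_t,\xi_{t-1},\dots)$, with $\Psi$ measurable and the $\xi_t$ i.i.d.\ in some measurable space. All these processes are ergodic.

Our lower bounds follow a standard pattern from ergodic statistics, see \cite{Ryabko}: an ergodic process imitates a mixture over longer and longer stretches of time. For linear processes we use the discovery of Bickel and B\"uhlmann \cite{BB} that their weak limits include Poisson sums of independent stationary processes.

\subsection{Convergence of moments}

No continuity is required of the estimators in the following two theorems.

\begin{theorem}\label{ThB}
Let $0<r<\infty$.
\begin{itemize}
\item[(i)] Let $\calP$ be the class of all causal linear processes and let $h:[0,\infty)\to\R$ be continuous. Then $h(\gamma(0))$ has an $L^r$-consistent estimator if and only if
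\[
 \sup_{x\ge0}\frac{|h(x)|^r}{1+x}<\infty .
\]
\item[(ii)] Let $\calP$ be the class of all Gaussian causal linear processes shifted by an unknown mean $\mu\in\R$, and let $h:\R\to\R$ be continuous. Then $h(\mu)$ has an $L^r$-consistent estimator if and only if
\[
 \int|h(x)|^re^{-cx^2}\,dx<\infty\qquad\text{for some }c>0 .
\]
\item[(iii)] Let $w:\R\to[0,\infty]$ be Borel, and let $\calP$ be the class of all causal Bernoulli shifts with $Ew(Z(0))<\infty$. A parameter $\theta$ has an $L^r$-consistent estimator if and only if it has a consistent estimator and
\[
 \sup_{P\in\calP}\frac{|\theta(P)|^r}{1+E_Pw(Z(0))}<\infty .
\]
\end{itemize}
In each case, if the displayed condition fails, every consistent estimator satisfies $\limsup_nE_P|T_n|^r=\infty$ for some $P\in\calP$.
\end{theorem}

If $\Phi(x)/x^2$ is bounded, then $\calL_\Phi$ contains the class in (i). The variance then has a continuous consistent estimator, but no $L^r$-consistent one for any $r>1$. Hence, for $q=1$, {\em condition \eqref{CondU} is necessary and sufficient for the conclusion of Theorem~\ref{ThA}.}

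In (iii), take $w=0$ on $[-1,1]$ and $w=\infty$ elsewhere. It follows that for Bernoulli shifts with values in $[-1,1]$, no unbounded parameter has an $L^r$-consistent estimator, however small $r$ is.

One may also ask whether Theorem~\ref{ThA} can be strengthened to almost sure convergence. For general ergodic hypotheses, Ryabko \cite[Conjecture~5.1]{Ryabko} conjectured that a weakly consistent test can be replaced by a strongly consistent one. Yao \cite{Yao} disproved this by means of specially constructed families based on slowly switching Markov chains. The next result shows that the strengthening fails already for the variance of a scalar Gaussian process. By scaling, the value $2$ can be replaced by any positive number.

\begin{theorem}\label{ThC}
On the class of centered Gaussian causal linear processes, the parameter $\eins(\gamma(0)=2)$ has an estimator which is $L^r$-consistent for all $r<\infty$. No estimator converges to it almost surely under every law of this class.
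\end{theorem}

\section{Applications to surrogate models: Networks and kriging}

Let $\{\xi_\lambda:\lambda\in\Z\}$ be i.i.d.\ simulation noise with a fixed law, independent of the calibration data $Z$. For a jointly measurable $\Psi$, consider the target and its surrogate,
\[
 X(\lambda)=\Psi(\xi_\lambda,\xi_{\lambda-1},\dots;\theta(P)),\qquad
 Y_n(\lambda)=\Psi(\xi_\lambda,\xi_{\lambda-1},\dots;\widehat\theta_n).
\]
For a suitably chosen estimator, the closeness of moments sought in \cite[Theorem~3.2]{Steland} holds without any Lipschitz or growth condition.

\begin{theorem}\label{ThD}
Let $\calP$ and $\theta$ satisfy the assumptions and one of the equivalent assertions of Theorem~\ref{ThA}, and let $0<r<\infty$. Suppose that $\vartheta\mapsto\Psi(\xi_0,\xi_{-1},\dots;\vartheta)$ is continuous from $\R^p$ to $L^r$. Then there is a consistent estimator $\widehat\theta_n$ with
\[
 \sup_{\lambda\in\Z}E|X(\lambda)-Y_n(\lambda)|^r\to0\qquad\text{for every }P\in\calP.
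\]
If the continuity holds for all $r$, one estimator serves for all $r$.
\end{theorem}

\vskip0.2cm\noindent
\textbf{Deep networks}

A network $f(x;\vartheta)$ with $H$ layers and Lipschitz activations is continuous in its weights, and $|f(x;\vartheta)|\le C(1+|\vartheta|)^H(1+|x|)$. By dominated convergence it meets the continuity assumption of Theorem~\ref{ThD} whenever the simulated input has a finite $r$th moment.

Suppose the network is meant to predict a pixel $Z(0)$ from finitely many neighbors, under a bounded continuous loss. Assume that for every $P\in\calP\subset\calL_\Phi$ the risk has a unique minimizer $\theta(P)$ in a closed, possibly unbounded, set of admissible weights. The risk is jointly continuous in $P$ and $\vartheta$, so $\theta$ has a closed graph. Preimages of compact sets are then closed, and preimages of open sets are $F_\sigma$. A real function on a separable metric space with the latter property is a pointwise limit of continuous functions \cite[Theorem~24.10]{Kechris}. Thus, under \eqref{CondU}, Theorem~\ref{ThD} applies without an a priori bound on the weights.

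\vskip0.2cm\noindent
\textbf{Kriging}

The simple kriging weights for a finite neighborhood are continuous functions of finitely many covariances, as long as the covariance matrix is non-singular. By the example in Section~2 they can be estimated in all moments, for arbitrary centered ergodic Gaussian fields and for linear fields satisfying \eqref{CondU}.

This breaks down for nonlinear data, even with only two neighbors. The weight given to each of $Z(-1)$ and $Z(1)$ in the best linear predictor of $Z(0)$ is
\[
 \zeta=\frac{\gamma(1)}{\gamma(0)+\gamma(2)},
\]
which we set to zero if the denominator vanishes. A Bernoulli shift has $\gamma(t)\to0$, so this happens only for constant processes. Hence the centered sample covariances estimate $\zeta$ consistently.

However, $\zeta$ is unbounded on the Bernoulli shifts with values in $[-1,1]$. Indeed, let $S_t$ be independent fair signs and $0<\omega<\pi/2$. The autocorrelations of $N^{-1}\sum_{j=1}^N\cos(j\omega)S_{t-j}$ tend to $\cos(t\omega)$ as $N\to\infty$, so that $\zeta\to1/(2\cos\omega)$. Now apply Theorem~\ref{ThB}(iii) to $\log(1+|\zeta|)$. For every consistent estimator of the kriging weight there is a bounded Bernoulli shift under which its absolute moments of every positive order are unbounded in $n$.

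\subsection{Proofs}

We repeatedly use that $E_P|T_n|^r$ is lower semicontinuous with respect to convergence in total variation of the law of the sample. The following observation supplies such convergence.
\begin{itemize}
\item[(TV)] Let $G_N$ be centered normal vectors whose covariance matrices converge to a non-singular limit. If $U_N$ is independent of $G_N$ and converges in law, then $G_N+U_N$ converges in total variation.
\end{itemize}
Indeed, the densities of $G_N$ converge uniformly. Those of $G_N+U_N$ therefore converge pointwise, and Scheff\'e's lemma applies.

We also need a family of Gaussian laws. For a finite measure $\nu$ on $[0,1]$ with total mass $|\nu|$, let $P[\nu]$ be the centered Gaussian law with
\[
 \gamma(t)=\eins(t=0)+\int\rho^{|t|}\,\nu(d\rho),\qquad\text{so that }\gamma(0)=1+|\nu|.
\]
If $\nu(\{1\})=0$, there is a spectral density bounded away from zero, and $P[\nu]$ is a Gaussian causal linear process by the Wold decomposition. Adding the point mass $R\delta_1$ to $\nu$ adds one independent $N(0,R)$ variable to all observations.

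\begin{proof}[Proof of Theorem~\ref{ThB}]
(i) The averages $\widehat\gamma_n=n^{-1}\sum_{t=1}^nZ(t)^2$ converge to $\gamma(0)$ in $L^1$. Under the growth condition, $|h(\widehat\gamma_n)|^r$ is therefore uniformly integrable, which proves sufficiency.

Now let the condition fail and let $T_n$ be consistent. Consider the pairs $(a,\pi)$, where $a\ne0$ is a causal filter and $\pi$ is a centered law with finite variance. With the $\ell^2$ distance and the quadratic Wasserstein distance they form an open subset of a complete metric space. Attach to $(a,\pi)$ the process $a*(g+U)$, where $g$ and $U$ are independent i.i.d.\ sequences with laws $N(0,1)$ and $\pi$. The covariance matrices of $a*g$ are non-singular, since this process has a non-zero spectral density. By (TV) the sets
\[
 O_k=\{(a,\pi):E|T_n|^r>k\text{ for some }n\ge k\}
\]
are open. By Baire's theorem it suffices to show that they are dense.

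Fix $(a,\pi)$ with $a$ finitely supported, and let $\epsilon=g+U$ have variance $s^2$. Let $c>0$ and $0<\alpha<1$. Take a deterministic sequence of signs $z_1,z_2,\dots$ in which every word of length $l$ has limiting frequency $2^{-l}$, for all $l$. For $N\in\N$, put $b_{N+j}=cz_j/\sqrt N$ for $1\le j\le N$, and $b_j=0$ otherwise. Independently of everything else, let the $J_t$ be i.i.d., equal to $\pm c\sqrt{N/\alpha}$ with probability $\alpha/(2N)$ each and to zero otherwise. Let $a'=a+a*b$, and let $\pi'$ be the law of $U_0+J_0$. The pair $(a',\pi')$ is within distance $c(\|a\|_1+1)$ of $(a,\pi)$, whatever $\alpha$ and $N$ are, and its process is
\begin{equation}\label{Pert}
 a*(\epsilon+J+b*\epsilon+b*J).
\end{equation}

Let $N\to\infty$ and restrict all sequences to a fixed finite window. Then $J\to0$ in probability. The vector $b*\epsilon$ is eventually independent of the vector $\epsilon$. By Lindeberg's theorem and the choice of $z$, it converges in law to $csg'$, where $g'$ is standard Gaussian white noise. Finally, the characteristic function of $b*J$ is
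\[
 \prod_j\Big[1+\frac\alpha N\Big(\cos\Big(c\sqrt{N/\alpha}\sum_tu_tb_{t-j}\Big)-1\Big)\Big]
 \to\exp\Big\{\alpha\Big(E\cos\Big(c^2\alpha^{-1/2}\sum_tu_tS_t\Big)-1\Big)\Big\},
\]
where the $S_t$ are independent fair signs. The limit corresponds to the sum of a Poisson$(\alpha)$ number of independent copies of $c^2\alpha^{-1/2}S$.

Restricting to the event that this number is one, we see that the limit law of \eqref{Pert} dominates the measure $\alpha e^{-\alpha}P_\alpha$. Here $P_\alpha\in\calP$ is the law of $a*(\epsilon+csg'+c^2\alpha^{-1/2}S)$, with independent summands, whose variance is
\[
 x_\alpha=\|a\|_2^2\,(s^2+c^2s^2+c^4/\alpha).
\]
The same calculation applies separately to the independent parts $a'*g$ and $a'*(U+J)$, and the covariances of $a'*g$ tend to $1+c^2$ times those of $a*g$. By (TV), every finite sample from \eqref{Pert} converges in total variation.

Since $\limsup_{x\to\infty}|h(x)|^r/x=\infty$, we can choose $\alpha$ with $\alpha e^{-\alpha}|h(x_\alpha)|^r>k$. By consistency and Fatou's lemma there is $n\ge k$ with $\alpha e^{-\alpha}E_{P_\alpha}|T_n|^r>k$. Then $(a',\pi')\in O_k$ for large $N$. As $c$ was arbitrary, $O_k$ is dense.

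\medskip
(ii) The sample mean $\bar Z_n$ is $N(\mu,v_n)$ with $v_n\to0$. On $\{|x-\mu|>1\}$ its density tends to zero and is eventually bounded by a fixed multiple of $e^{-cx^2}$. If the integral is finite, dominated convergence and the continuity of $h$ give $E|h(\bar Z_n)-h(\mu)|^r\to0$.

Suppose that the integral is infinite for all $c$, and let $T_n$ be consistent. The finite measures $\nu$ on $[0,1]$ with $\nu(\{1\})=0$ form a $G_\delta$ set in the weak topology, and hence a Baire space. Let $O_k$ be the set of those $\nu$ for which $E_{P[\nu]}|T_n|^r>k$ for some $n\ge k$. It is open by (TV). For any $\nu$ in this space and any $R>0$, conditioning on the common normal summand and applying Fatou's lemma gives
\[
 \liminf_{n\to\infty}E_{P[\nu+R\delta_1]}|T_n|^r\ge\int|h|^r\,dN(0,R)=\infty .
\]
By (TV), $\nu+R\delta_\rho\in O_k$ for $\rho<1$ close to one. As $R$ is arbitrary, $O_k$ is dense, and Baire's theorem completes the argument.

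\medskip
(iii) Let $T_n$ be consistent. If the supremum is at most $C\in(0,\infty)$, project $T_n$ onto the centered ball of radius $M_n$, where $M_n^r=C(1+n^{-1}\sum_{t=1}^nw(Z(t)))$. Since $M_n^r$ converges in $L^1$ to a constant which is at least $|\theta(P)|^r$, the projected estimator is $L^r$-consistent.

If the supremum is infinite, choose $P_k\in\calP$ with $|\theta(P_k)|^r\ge8^k(1+w_k)$, where $w_k=E_{P_k}w(Z(0))$. Put $\alpha_k=4^{-k-1}/(1+w_k)$, and choose $n_1<n_2<\dots$ such that
\[
 P_k\big(|T_{n_k}|\ge|\theta(P_k)|/2\big)\ge1/2 .
\]
Take independent Bernoulli shifts $Z_k\sim P_k$, $k\ge1$, and $Z_0\sim P_1$. Independently, for each time and each $k\ge1$, place a mark of type $k$ with probability $\alpha_k/n_k$. Let $L(t)$ be the largest $k$ for which $(t-2n_k,t]$ contains a mark of type $k$, and $L(t)=0$ if there is none. The $k$th of these events has probability at most $2\alpha_k$, so $L(t)$ is finite almost surely. The process $Z(t)=Z_{L(t)}(t)$ is a causal Bernoulli shift, and
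\[
 Ew(Z(0))\le w_1+2\sum_k\alpha_kw_k<\infty .
\]
With probability at least $\alpha_k/2$ there is a mark of type $k$ in $(-n_k,0]$. Independently, with probability at least $1-3\sum_l\alpha_l\ge1/2$, no type $l>k$ has a mark in $(-2n_l,n_l]$. If both events occur, $Z=Z_k$ on $\{1,\dots,n_k\}$. Consequently,
\[
 E|T_{n_k}|^r\ge\frac{\alpha_k}{8}\,2^{-r}|\theta(P_k)|^r\ge2^{k-5-r}\to\infty. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThC}]
The variance is continuous on Gaussian laws, and the parameter is the limit of $\max(0,1-j|\gamma(0)-2|)$ as $j\to\infty$. So the first assertion follows from Theorem~\ref{ThA}.

For the second we use two comparisons. Comparing normal densities gives
\begin{equation}\label{Dom}
 P[\nu+R\delta_1]\le\sqrt{R'/R}\;P[\nu+R'\delta_1],\qquad 0<R\le R' .
\end{equation}
Next, for all $n$ and $\eta>0$ there is $\rho(n,\eta)<1$ such that
\begin{equation}\label{Freeze}
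 \big|P[\nu+\nu'](A)-P[\nu+|\nu'|\delta_1](A)\big|\le\eta
\end{equation}
whenever $|\nu|+|\nu'|\le1$, $\nu'$ is carried by $[\rho(n,\eta),1]$, and $A$ is determined by the first $n$ observations. This holds because the two covariance matrices lie in a fixed compact set of non-singular matrices and differ entrywise by at most $1-\rho(n,\eta)^n$. Write $Q[\nu]=P[\nu+(1-|\nu|)\delta_1]$. Under the same conditions, \eqref{Freeze} implies
\begin{equation}\label{FreezeQ}
 \big|Q[\nu+\nu'](A)-Q[\nu](A)\big|\le\eta .
\end{equation}

Suppose that $T_n\to\eins(\gamma(0)=2)$ almost surely under every law of the class. We speak of an alarm at time $n$ if $T_n<1/2$.

\medskip\noindent
{\em Claim. Let $\nu$ be carried by $[0,1)$ with $m=1-|\nu|>0$. Let $0\le\rho_0<1$ and $N\ge1$, and let $\tau$ be the first alarm time $n\ge N$. Then some $\nu'$ carried by $[\rho_0,1)$ satisfies $|\nu'|\le m/2$ and $Q[\nu+\nu'](\tau<\infty)>1/16$.}

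\medskip
Assume the contrary. Choose $\eta_n>0$ with $\sum_{n\ge N}\eta_n\le1/16$, and a non-decreasing sequence $\rho_n<1$, $n\ge N$, with $\rho_n\ge\max(\rho_0,\rho(n,\eta_n))$. Starting from $\nu_N=\nu$, define
\[
 p_n=Q[\nu_n](\tau=n),\qquad v_n=m(p_n+\eta_n),\qquad \nu_{n+1}=\nu_n+v_n\delta_{\rho_n}.
\]
If $|\nu_n-\nu|\le m/2$, then $Q[\nu_n](\tau<\infty)\le1/16$ by assumption. Moreover, \eqref{FreezeQ} gives $p_j\le Q[\nu_n](\tau=j)+\eta_j$ for $N\le j\le n$. Hence $\sum_{j=N}^nv_j\le3m/16$. By induction the recursion is well defined. Its limit $\nu_\infty$ is carried by $[0,1)$ and has mass less than one.

The remainders $R_n=\sum_{j\ge n}v_j$ satisfy $0<R_n\le1-|\nu_n|\le m$. By \eqref{Freeze} and \eqref{Dom},
\begin{align*}
 P[\nu_\infty](\tau=n)&\le P[\nu_n+R_n\delta_1](\tau=n)+\eta_n
 \le\sqrt{m/R_n}\,(p_n+\eta_n)\\
 &=\frac{R_n-R_{n+1}}{\sqrt{mR_n}}
 \le\frac{2}{\sqrt m}\big(\sqrt{R_n}-\sqrt{R_{n+1}}\big).
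\end{align*}
Summing over $n$ yields $P[\nu_\infty](\tau<\infty)\le2\sqrt{3/16}<1$. But $T_n\to0$ almost surely under $P[\nu_\infty]$. This contradiction proves the claim.

Now start with $\nu=0$ and $\rho_0=0$. In round $k$, apply the claim with $N=k$. Choose $n_k$ such that the event $A_k$ of an alarm in $[k,n_k]$ satisfies $Q[\nu+\nu'](A_k)>1/16$. Then increase $\rho_0<1$ to at least $\rho(n_k,1/32)$, and replace $\nu$ by
\[
 \nu+\nu'+\tfrac12\big(1-|\nu+\nu'|\big)\delta_{\rho_0}.
\]
These measures increase to a probability measure $\nu^*$ on $[0,1)$. Thus $P[\nu^*]=Q[\nu^*]$ belongs to the class and has variance two. By \eqref{FreezeQ}, $P[\nu^*](A_k)\ge1/32$ for all $k$, which contradicts $T_n\to1$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThD}]
Write $\Psi_\vartheta=\Psi(\xi_0,\xi_{-1},\dots;\vartheta)$ and $M_r(x)=\max_{|\vartheta|\le x}E|\Psi_\vartheta|^r<\infty$. Take the estimator of Theorem~\ref{ThA}(iii) for $\psi=M_r^2$. By independence and stationarity of the noise,
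\[
 E|X(\lambda)-Y_n(\lambda)|^r=E_P\,g(\widehat\theta_n),\qquad
 g(\vartheta)=E|\Psi_\vartheta-\Psi_{\theta(P)}|^r,
\]
for every $\lambda$. By continuity, $g(\widehat\theta_n)\to0$ in probability. This sequence is bounded in $L^2$, because $g(\vartheta)\le2^r(M_r(|\vartheta|)+M_r(|\theta(P)|))$. Hence its expectation tends to zero. For the last assertion take $\psi(x)=\sum_{1\le j\le x}M_j(x)^2$, which dominates each $M_j^2$ up to an additive constant.
\end{proof}

\end{document}
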